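\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}

\newcommand{\UM}{\mathsf{UM}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\KM}{\mathsf{KM}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\title{Double Sided Auctions with a Bounded Number of Prices}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Computational pricing and auctions}
\keywords{Double Sided Auction, Fair Matching, Trade Volume, Instance Optimality}

\begin{document}
\nolinenumbers
\maketitle

\begin{abstract}
The two standard rules for double sided auctions maximize the traded volume either at a single price or with no restriction on prices. We solve the problem for every bound $k$ on the number of distinct trade prices. Given $n$ unsorted orders with arbitrary integer quantities, a deterministic algorithm finds a fair, individual-rational matching of largest volume with at most $k$ prices, using $O(n(1+H))$ comparisons and arithmetic operations. Here $H\le\log_2(k+1)$ is the least entropy of a division of the order book into price bands that supports this volume. On every book with unit quantities, presented in random order, the bound is optimal up to a constant factor among algorithms that inspect prices through yes/no questions. It contains the known linear bound for one price, and it improves the known $O(n\log n)$ bound for maximum matching whenever $H=o(\log n)$. We also prove a min--max formula for the optimal volume and show that $k$ prices always retain a $k/(k+1)$ fraction of the maximum volume, which is tight.
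\end{abstract}

\section{Introduction}

An exchange that runs a double sided auction would like to trade as much as possible, and it would like all traders to receive the same price. These aims conflict. Natarajan, Sarswat and Singh~\cite{NSS} gave a verified mechanism for each of them. Their procedure $\UM$ finds a fair matching of largest volume at one price, and their procedure $\MM$ finds a fair matching of largest volume with unrestricted prices. Both can be implemented in $O(n\log n)$ time for $n$ orders~\cite{GRSS}. Garg and Sarswat~\cite{GS} later reduced the time for one price to $O(n)$, and showed that the unrestricted problem needs $\Omega(n\log n)$ comparisons in the worst case.

This paper treats the two problems as the ends of a family, in which the exchange may use at most $k$ prices. We determine the best volume for each $k$ and give one mechanism that attains it. The mechanism sorts the order book only as far as that book requires. For unit quantities and algorithms that access prices by yes/no questions, its running time is optimal on each individual book, when the book is presented in random order.

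Sections~\ref{sec:background} and~\ref{sec:contribution} describe the problem and the results. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:volume} determines the optimal volume. The mechanism is in Section~\ref{sec:mechanism} and the lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:unique} explains how to check the output of an exchange. Section~\ref{sec:related} discusses earlier work and open questions.

\section{Background}\label{sec:background}

A \emph{bid} offers to buy up to a given quantity at no more than its limit price. An \emph{ask} offers to sell up to a given quantity at no less than its limit price. Bids and asks are called \emph{orders}, and together they form the \emph{book}. A \emph{transaction} consists of a bid, an ask whose limit price is at most that of the bid, a positive integer quantity and a trade price. A \emph{matching} is a list of transactions in which no order trades more than its quantity. Its \emph{volume} is the total quantity traded. The following properties will concern us.

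\begin{itemize}
\item \textbf{Individual-rational:} Each trade price lies between the limit prices of its ask and its bid, inclusive.
\item \textbf{Fair:} An order trades only if all more competitive orders on its side trade in full. Higher bids and lower asks are more competitive, and ties go to the earlier order.
\item \textbf{$k$-price:} The matching is individual-rational and has at most $k$ distinct trade prices.
\item \textbf{Optimal $k$-price:} The matching is $k$-price and has the largest volume among all $k$-price matchings. We denote this volume by $V_k$.
\end{itemize}

For $k=1$ the last property is the optimal individual-rational-uniform property of~\cite{NSS}. Any matching becomes an $n$-price matching when each transaction is priced at the limit of its ask. So for $k\ge n$ an optimal $k$-price matching is a \emph{maximum} matching, whose volume we denote by $V_\infty$. Let $\kappa$ be the least number of prices in an individual-rational maximum matching.

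\section{Our Contributions}\label{sec:contribution}

The trade prices of a matching cut the sorted book into bands. Our time bound depends on $H$, the least entropy of the band sizes over all divisions that support the volume $V_k$ (Definition~\ref{def:entropy}). Logarithms are to base two.

\begin{itemize}
\item \textbf{Combinatorial results:} Theorem~\ref{thm:minmax} gives an exact min--max formula for $V_k$ in terms of demand and supply. Theorem~\ref{thm:ratio} shows that $V_k\ge\lceil kV_\infty/(k+1)\rceil$, with equality on some book for every $k$ and every value of $V_\infty$.

\item \textbf{$k$-price mechanism:} Our main result is Theorem~\ref{thm:main}. For every $k$ and arbitrary quantities, it computes a fair and optimal $k$-price matching in $O(n(1+H))$ time, with unit-cost comparisons and arithmetic. This extends Theorems~20 and~21 of~\cite{NSS} to all $k$. Since $H\le\log(\min\{k,\kappa\}+1)$, the time is linear for every fixed $k$, which was known for $k=1$~\cite{GS}.

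\item \textbf{Maximum mechanism:} Taking $k=n$ gives a fair maximum matching with exactly $\kappa$ prices in $O(n(1+H))$ time, and hence in $O(n\log(\kappa+2))$ time. The earlier algorithms take $O(n\log n)$ time and do not minimize the number of prices.

\item \textbf{Lower bound for each book:} Fix any book with unit quantities and shuffle its ask prices. Theorem~\ref{thm:lower} shows that finding a matching of volume $V_k$ with probability at least $1/2$ takes at least $nH/2-5n$ yes/no questions. Together with the time to read the input, this matches Theorem~\ref{thm:main}.
\end{itemize}

Unlike the proofs in~\cite{NSS}, ours have not been checked in a proof assistant.

\section{Modeling Double Sided Auctions}\label{sec:model}

Let $B$ and $A$ be the lists of bids and asks, and let $n=|B|+|A|\ge1$. Quantities are positive integers, prices are natural numbers, and timestamps are distinct. As in~\cite{NSS}, $Q(\cdot)$ is the total quantity of a list of orders or transactions, and $A_{\le p}$, $B_{\ge p}$ and $B_{>p}$ are the sublists with limit prices in the indicated range. We fix $k\ge1$ throughout.

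The input is unsorted. It takes unit time to compare two prices or timestamps, to add, subtract or compare quantities, and to perform the usual operations on array indices.

\subsection{Matching Demand and Supply}

For the analysis, list the orders as $\omega_1,\dots,\omega_n$ by increasing limit price. At equal prices, put the asks first, earliest to latest, and then the bids, latest to earliest. Thus asks become less competitive from left to right, and bids become more competitive.

\begin{definition}[Cuts and chains]
A \emph{cut} is an integer $c\in[0,n]$. Let $s(c)$ be the total ask quantity in $\omega_1,\dots,\omega_c$, and let $d(c)$ be the total bid quantity in $\omega_{c+1},\dots,\omega_n$. Put
\[f(c,c')=s(c)+d(c').\]
A \emph{chain} is a sequence $0=c_0<c_1<\dots<c_m=n$. Its $m$ \emph{bands} are the intervals $[c_{i-1},c_i]$, and its \emph{value} is $\min_i f(c_{i-1},c_i)$. An interval $[l,u]$ holds the orders $\omega_{l+1},\dots,\omega_u$.
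\end{definition}

The function $f$ is nondecreasing in its first argument and nonincreasing in its second.

\begin{lemma}\label{lem:chain}
For an integer $v\ge1$, there is a $k$-price matching of volume at least $v$ if and only if some chain with at most $k+1$ bands has value at least $v$. In that case there is a fair $k$-price matching of volume exactly $v$.
\end{lemma}

\begin{proof}
Let $p_1\le\dots\le p_k$ list the prices of a $k$-price matching $M$, with repetitions if necessary. Put $p_0=-\infty$ and $p_{k+1}=\infty$. A transaction at a price at most $p_i$ uses an ask of $A_{\le p_i}$, and any other transaction uses a bid of $B_{\ge p_{i+1}}$. Hence
\begin{equation}\label{eq:ds}
Q(M)\le Q(A_{\le p_i})+Q(B_{\ge p_{i+1}})\qquad(0\le i\le k).
\end{equation}
Let $c_i$ count the orders priced below $p_i$ together with the asks priced at $p_i$. The right side of~\eqref{eq:ds} is $f(c_i,c_{i+1})$. Deleting repeated cuts gives the required chain.

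Conversely, let $c_0,\dots,c_{r+1}$ have value at least $v$, where $r\le k$. Number the ask units from the left and the bid units from the right. Put $x_i=\min\{v,s(c_i)\}$, so that $x_0=0$ and $x_r=v$. For $1\le i\le r$ and $x_{i-1}<j\le x_i$, trade ask unit $j$ with bid unit $v+1-j$ at the limit price of $\omega_{c_i+1}$. For such $j$ we have $j\le s(c_i)$ and
\[v+1-j\le v-s(c_{i-1})\le d(c_i).\]
So the ask lies to the left of the cut $c_i$ and the bid lies to its right, and the trade is individual-rational. The matching uses exactly the $v$ most competitive units on each side, so it is fair.
\end{proof}

Thus $V_k$ is the largest value of a chain with at most $k+1$ bands. Every chain has a band containing $[c,c+1]$, so
\begin{equation}\label{eq:single}
f(c,c+1)\ge V_\infty\qquad(0\le c<n).
\end{equation}

\begin{definition}[Entropy]\label{def:entropy}
A chain whose bands hold $n_1,\dots,n_m$ orders has entropy $\sum_i(n_i/n)\log(n/n_i)$. Let $H$ be the least entropy of a chain of value at least $V_k$, with any number of bands.
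\end{definition}

Lemma~\ref{lem:chain} gives $H\le\log(\min\{k,\kappa\}+1)$, but $H$ can be much smaller. Define the \emph{staircase} of height $N$ to have one unit bid and one unit ask at each price $1,\dots,N$. Add to it $\lceil N\log N\rceil$ unit bids and as many unit asks at price $N+1$, where $N\ge2$. A maximum matching must pair equal prices, so $\kappa=N+1=\Theta(n/\log n)$. Yet cutting between the asks and the bids at each price shows that $H=O(1)$ for every $k$.

\subsection{Sweeping the Book}

Let $X$ be a set of cuts containing $0$ and $n$. Write $V(X)$ for the largest value of a chain in $X$ with at most $k+1$ bands.

\begin{definition}[Sweep]
The \emph{sweep over $X$} with integer target $v$ is the sequence
\[g_0=0,\qquad g_{i+1}=\max\bigl(\{g_i\}\cup\{c\in X: f(g_i,c)\ge v\}\bigr).\]
It eventually reaches $n$ or \emph{stalls} at a smaller cut, and it is constant from then on. We always compute it up to that point. The \emph{full sweep} is the sweep over all cuts.
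\end{definition}

\begin{lemma}\label{lem:sweep}
The sweep over $X$ with target $v$ has the following properties.
\begin{enumerate}
\item[(a)] Let $c_0,\dots,c_m$ be a chain of value at least $v$, not necessarily in $X$. If $g_m<n$, then for some $i$ we have $g_i<c_i$ and $X\cap(g_i,c_i]=\emptyset$.
\item[(b)] We have $v\le V(X)$ if and only if $g_{k+1}=n$. If the sweep reaches $n$, its cuts form a chain with the fewest bands among the chains in $X$ of value at least $v$.
\item[(c)] If $u\in X$ and $f(l,u)\ge v-1$, the sweep visits at most two distinct cuts in $[l,u)$.
\item[(d)] Suppose that the sweep is full, $1\le v\le Q(B)$, $i\ge1$ and $g_i<n$. Then
\[f(g_{i-1},g_i)\ge v>f(g_{i-1},g_i+1).\]
The order $\omega_{g_i+1}$ is a bid, and its limit price $t$ satisfies $Q(A_{\le t})=s(g_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the first $i$ with $g_i<c_i$. Then $g_{i-1}\ge c_{i-1}$, so each $c\le c_i$ satisfies $f(g_{i-1},c)\ge f(c_{i-1},c_i)\ge v$. If such a $c$ belongs to $X$, then $c\le g_i$.

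(b) A sweep that reaches $n$ gives a chain of value at least $v$. If $X$ contains such a chain with $m$ bands, then (a) forces $g_m=n$.

(c) Let $g_i$ be the first cut visited in $[l,u)$. If $s(g_{i+1})=s(g_i)$, then $g_{i+2}=g_{i+1}$ and the sweep moves no further. Otherwise $s(g_{i+1})\ge s(l)+1$, so $f(g_{i+1},u)\ge v$ and $g_{i+2}\ge u$.

(d) We have $f(g_0,g_0)=Q(B)\ge v$. If $f(g_{i-1},g_{i-1})\ge v$, then $f(g_{i-1},g_i)\ge v$ by the definition of $g_i$, and so $f(g_i,g_i)\ge v$. Induction gives the first inequality, and the maximality of $g_i$ gives the second. Hence $d(g_i)>d(g_i+1)$, so $\omega_{g_i+1}$ is a bid. The asks that precede it are exactly those priced at most $t$.
\end{proof}

\section{Trade Volume with a Bounded Number of Prices}\label{sec:volume}

For integers $t_1,\dots,t_k$, put $t_0=-\infty$ and $t_{k+1}=\infty$, and define
\[U(t_1,\dots,t_k)=\max_{0\le i\le k}\bigl(Q(A_{\le t_i})+Q(B_{>t_{i+1}})\bigr).\]

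\begin{theorem}\label{thm:minmax}
For every book, $V_k=\min_{t_1,\dots,t_k}U(t_1,\dots,t_k)$.
\end{theorem}

\begin{proof}
Let $M$ be a nonempty $k$-price matching, with prices $p_i$ as in~\eqref{eq:ds}. Let $i$ be the least index below $k$ with $p_{i+1}>t_{i+1}$, or let $i=k$ if there is none. Then $A_{\le p_i}\subseteq A_{\le t_i}$ and $B_{\ge p_{i+1}}\subseteq B_{>t_{i+1}}$. So~\eqref{eq:ds} gives $Q(M)\le U(t_1,\dots,t_k)$.

If $V_k=Q(B)$, equality holds for $t_1=\dots=t_k=-1$. Otherwise run the full sweep with target $V_k+1\le Q(B)$. It has $g_{k+1}<n$. For $1\le i\le k$, let $t_i$ be the limit price of $\omega_{g_i+1}$. By Lemma~\ref{lem:sweep}(d), for $0\le i<k$,
\[Q(A_{\le t_i})+Q(B_{>t_{i+1}})\le s(g_i)+d(g_{i+1}+1)\le V_k.\]
The remaining term is $s(g_k)=f(g_k,n)$, which is at most $V_k$ because $g_{k+1}<n$.
\end{proof}

Equal thresholds give $V_k\le Q(A_{\le t})+Q(B_{>t})$, the demand--supply inequality of~\cite{NP,NSS} as sharpened in~\cite{GS}. Unequal thresholds make the bound exact for each $k$.

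\begin{theorem}\label{thm:ratio}
For every book, $V_k\ge\lceil kV_\infty/(k+1)\rceil$. Equality holds on every staircase.
\end{theorem}

\begin{proof}
Let $N=V_\infty$ and $v=\lceil kN/(k+1)\rceil=\lfloor k(N+1)/(k+1)\rfloor$. Suppose that the full sweep with target $v$ has $g_{k+1}<n$. For $1\le i\le k$ we have $f(g_{i-1},g_i+1)\le v-1$, while $f(g_i,g_i+1)\ge N$ by~\eqref{eq:single}. Subtraction gives $s(g_i)-s(g_{i-1})\ge N+1-v$. Hence $s(g_k)\ge k(N+1-v)\ge v$, and so $g_{k+1}=n$, a contradiction.

The staircase of height $N$ has $V_\infty=N$, and $Q(A_{\le p})+Q(B_{\ge p})=N+1$ at every possible trade price $p$. Adding the $k+1$ inequalities~\eqref{eq:ds} gives $(k+1)V_k\le k(N+1)$.
\end{proof}

\section{A \texorpdfstring{$k$}{k}-Price Matching Mechanism}\label{sec:mechanism}

We now come to the main result.

\begin{theorem}\label{thm:main}
There is a deterministic procedure $\KM$ that, for every book $(B,A)$ and every $k\ge1$, outputs a fair and optimal $k$-price matching in $O(n(1+H))$ time. The matching has at most $n$ transactions. It uses the fewest prices among all individual-rational matchings of volume $V_k$. The constant in the time bound is absolute, and $H$ is not part of the input.
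\end{theorem}

The procedure grows a binary tree of intervals with root $[0,n]$. A node $[l,u]$ has \emph{size} $u-l$ and \emph{bound} $f(l,u)$. It is \emph{long} if its size is at least two. For each leaf $[l,u]$, array positions $l+1,\dots,u$ store its orders in some arrangement, and $s$ and $d$ are known at $l$ and $u$.

To \emph{split} a long leaf, we divide it at $\lfloor(l+u)/2\rfloor$ by linear-time selection~\cite{BFPRT}. The bounds of the children are at least the bound of the parent. The \emph{work} of a tree is the total size of its split nodes. Equivalently, it is the sum over the leaves of size times depth. We use three elementary facts.

\begin{enumerate}
\item[(T1)] A long node of depth $\delta$ has $\delta<\log n$ and size at most $\lceil n/2^\delta\rceil\le2n/2^\delta$.
\item[(T2)] A tree has at most $2^x$ leaves of depth at most $x$. A tree with $m$ leaves has work at least $m\log m$.
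\item[(T3)] Given a leaf with $d(l)\ge\theta>d(u)$, we can find the last cut $c$ with $d(c)\ge\theta$, along with $s(c)$, in $O(u-l)$ time. We repeatedly select a median and keep the relevant half. This \emph{probe} does not change the tree.
\end{enumerate}

A step of the full sweep from $g$ finds the last leaf endpoint with $d\ge v-s(g)$ and probes the leaf that starts there. If all leaves have bound at least $v-1$, Lemma~\ref{lem:sweep}(c) shows that each leaf is probed $O(1)$ times. Scanning the leaves from left to right then computes the full sweep in $O(n)$ time.

The theorem rests on two lemmas.

\begin{lemma}\label{lem:blocks}
In $O(n(1+H))$ time one can find an integer $\beta\ge V_k$ and a tree of work $O(n(1+H))$ all of whose leaves have bound at least $\beta$.
\end{lemma}

\begin{lemma}\label{lem:search}
Given an integer $\beta\ge V_k$ and a tree of work $W$ all of whose leaves have bound at least $\beta$, one can compute $V_k$ in $O(n+W)$ time.
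\end{lemma}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $v=V_k$ by the two lemmas. If $v=0$, output the empty matching. Otherwise compute the full sweep with target $v$, in $O(n)$ time. By Lemma~\ref{lem:sweep}(b), it is a chain of value at least $v$ with the fewest bands. The construction of Lemma~\ref{lem:chain} therefore turns it into a fair matching of volume $v$ with the fewest prices.

This construction does not need a sorted array. Say that $\omega_j$ is \emph{in place} if it occupies position $j$ and is preceded by $\omega_1,\dots,\omega_{j-1}$ in some arrangement. Put in place each order $\omega_{g_i+1}$ with $g_i<n$. Do the same for the ask and the bid that contain the $v$-th most competitive unit of their sides; these are found by a probe and its analogue for $s$. This takes at most four selections in each leaf, so $O(n)$ time in all.

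Now number the units according to the array, and pair them as in Lemma~\ref{lem:chain}. Each pair still lies on opposite sides of its cut, and the traded units are still the $v$ most competitive on each side. The pairing is computed by merging the two lists of traded orders. The price changes only between asks, so each transaction completes the trade of at least one order. Hence the merge takes $O(n)$ time and produces at most $n$ transactions.
\end{proof}

\subsection{Dividing the Book into Blocks}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Keep the leaves in a heap, and let $\beta$ be their least bound. Repeatedly split a leaf of bound $\beta$; this never decreases $\beta$. If the chosen leaf has size one, stop, since then $\beta\ge V_k$ by~\eqref{eq:single}. Also, whenever the work has grown by at least $n$ since the last test, use the full sweep to test whether $\beta+1\le V_k$. Stop if the answer is no.

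Each test takes $O(n)$ time and is paid for by the preceding work. By (T2), the work also pays for the heap. It remains to bound the work. Every node split before the last test with answer yes has bound below $V_k$. The work after that test, or the total work if there is no such test, is at most $2n$.

We count the nodes of bound below $V_k$ by the summation used in~\cite{ABC}. Fix a chain of value at least $V_k$ and entropy $H$, with band sizes $n_i$. None of these nodes is contained in a band. So they are long, and at each depth at most two of them share orders with a given band. By (T1), their total size is at most
\[\sum_i\sum_{\delta\ge0}\min\{n_i,4n/2^\delta\}\le\sum_i n_i\bigl(\log(n/n_i)+5\bigr)=n(H+5).\qedhere\]
\end{proof}

\subsection{Searching for the Optimal Volume}

This subsection and the next prove Lemma~\ref{lem:search}. We may assume $n\ge4$.

An ordinary binary search is too slow, because each test may probe leaves of total size $\Omega(n)$. Most of our tests will therefore ignore the cuts inside large leaves. Such a test can wrongly reject a target, but it cannot wrongly accept one. We check rejections only occasionally, and less often for larger leaves. Each error that we discover leads us to split a leaf containing a cut of one fixed chain, and this limits the number of errors.

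\subparagraph*{Preparation.}
Call the leaves of the given tree \emph{blocks}. Split each block of depth $\delta$ until all its long leaves have depth $20\delta+1$. The work is now at most $20W+n$. Let $Y_0$ be the set of leaf endpoints at this moment, and let $Y\supseteq Y_0$ denote the current set of leaf endpoints. By (T2), treating $|Y_0|\le\sqrt n$ separately,
\begin{equation}\label{eq:Y}
|Y_0|\log n=O(n+W).
\end{equation}

A long leaf has \emph{class} $j\ge0$ if its depth lies in $[2^j,2^{j+1})$. Its block then has depth less than $2^j/10$. By (T2), all leaves of class $j$, now or later, lie in a fixed collection of at most
\[\mu_j=2^{2^j/10}\]
blocks. Let $Z_j$ be the set of cuts that are not strictly inside a current leaf of class less than $j$. Thus $Z_0$ contains all cuts, and $Z_0\supseteq Z_1\supseteq\dots\supseteq Y$. Splitting a leaf of class at least $j$ does not change $Z_j$.

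All targets below are at most $\beta+1$. By Lemma~\ref{lem:sweep}(c), each sweep visits at most two cuts of $[l,u)$ for each block $[l,u]$. A sweep over $Z_j$ probes only leaves of class at least $j$. Allowing one extra probe for a stall, its probes take time
\begin{equation}\label{eq:probe}
O\Bigl(\sum_{i\ge j}\mu_i\,n\,2^{-2^i}\Bigr)=O\bigl(n\,2^{-0.9\cdot2^j}\bigr).
\end{equation}

A \emph{$j$-bracket} is a pair of integers $(\lo,\hi)$ with
\[0\le\lo<\hi\le\beta+1,\qquad \lo\le V_k,\qquad V(Z_j)<\hi.\]
Every $j$-bracket is a $(j+1)$-bracket, and $(0,\beta+1)$ is a $0$-bracket.

The next procedure depends on a last level $h$, positive integers $m_0,\dots,m_{h-1}$, and a routine $\Base$. This routine must turn an $h$-bracket into an $h$-bracket nested in it, without changing the tree.

\begin{definition}[$\Search$]
Put $\Search_h(I)=\Base(I)$. For $j<h$, the call $\Search_j(I)$ repeats the following steps until there have been $m_j$ successes, and then returns $I$.
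\begin{enumerate}
\item Compute $(\lo',\hi')=\Search_{j+1}(I)$.
\item Sweep over $Z_j$ with target $\hi'$. If $V(Z_j)<\hi'$, record a success and set $I=(\lo',\hi')$.
\item Otherwise record a failure and leave $I$ unchanged. Sweep over $Z_{j+1}$ with target $\hi'$, and split once each leaf of class $j$ that starts at a cut of this sweep.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fail}
Given a $j$-bracket, $\Search_j$ terminates, leaves $Z_j$ unchanged, and returns a $j$-bracket nested in its input. Its own loop records at most $F_j=2^{j+1}\mu_j$ failures.
\end{lemma}

\begin{proof}
Use downward induction on $j$. Only leaves of class at least $j$ are split, so $Z_j$ is fixed during the call. The test in Step~2 keeps $I$ a $j$-bracket. It remains to bound the failures.

For the analysis, mark the cuts of the sweep over $Z_j$ with target $V(Z_j)$. They form a chain $(c_i)$ in $Z_j$ with at most $k+1$ bands and value $V(Z_j)$. At a failure,
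\[V(Z_{j+1})<\hi'\le V(Z_j).\]
Apply Lemma~\ref{lem:sweep}(a) to the marked chain and the sweep $(g_i)$ of Step~3. It gives $g_i<c_i$ with no cut of $Z_{j+1}$ in $(g_i,c_i]$. Since $c_i\in Z_j\setminus Z_{j+1}$, it lies strictly inside a leaf of class $j$. The left endpoint of that leaf is the last cut of $Z_{j+1}$ before $c_i$, which is $g_i$. So Step~3 splits this leaf.

At most $2\mu_j$ marked cuts ever lie strictly inside leaves of class $j$. Each is strictly inside at most one node at each of the $2^j$ depths of that class. No node is split twice, so there are at most $2\mu_j2^j$ failures.
\end{proof}

We will always take $m_j\le\bar m_j$, where $\bar m_j=2^{\lceil2^j/4\rceil}$. Put
\[P_j=\prod_{i<j}\bar m_i\le2^{1+2^j/4}.\]
Let $K_j$ count the calls to $\Search_j$ during one call to $\Search_0$. Since $\sum_iF_i/\bar m_i$ converges,
\begin{equation}\label{eq:calls}
K_j\le\prod_{i<j}(m_i+F_i)\le P_j\prod_{i\ge0}(1+F_i/\bar m_i)=O(P_j).
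\end{equation}
Level $j<h$ performs at most $2K_{j+1}$ sweeps and at most $2\mu_jK_{j+1}$ splits. By (T1), \eqref{eq:probe} and~\eqref{eq:calls}, all probes and splits outside $\Base$ take time
\begin{equation}\label{eq:upper}
O\Bigl(\sum_{j\ge0}2^{2^j/2}\cdot n\,2^{-0.9\cdot2^j}\Bigr)=O(n).
\end{equation}
We must still account for $\Base$, and for locating the leaves in which the steps of each sweep land.

\subsection{Two Passes of the Search}

Both versions of $\Base$ use the following standard \emph{narrowing step}~\cite{JM}. We are given some monotone lists of candidate values. A candidate is \emph{live} if it lies strictly between $\lo$ and $\hi$. Take the median of the live part of each list, weighted by the length of that part, and let $v$ be the weighted median of these medians. Sweep over $Z_h$ with target $v$. Set $\lo=v$ if $v\le V(Z_h)$, and set $\hi=v$ otherwise. If no candidate is live, do nothing.

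The result is again an $h$-bracket. At least a quarter of the live candidates were at most $v$, and at least a quarter were at least $v$. So the step removes at least a quarter of them, counted with multiplicity.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
After the preparation above, we call $\Search_0$ twice.

\emph{First pass.}
The candidates are the values $f(c,c')$ with $c,c'\in Y_0$, in one list for each $c$. Any $T=\lceil5\log(n+1)\rceil$ successive narrowing steps remove all of them. Let $h$ be the largest index with $P_h\le T$. Take $m_j=\bar m_j$, and let $\Base$ perform $\lceil T/P_h\rceil$ narrowing steps. Compute
\[(\lo_1,\hi_1)=\Search_0(0,\beta+1).\]
This $0$-bracket arises from its input through $P_h$ successive accepted calls to $\Base$. Hence no candidate lies strictly between $\lo_1$ and $\hi_1$.

By~\eqref{eq:calls}, the pass makes $O(T)$ narrowing steps and $O(T+\sum_{j\le h}P_j)=O(T)$ sweeps, including those whose results are discarded. It makes $O(T^2)$ splits, since $\mu_j\le\bar m_j\le T$ for $j<h$.

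Each sweep locates its leaves by one scan of $Y$. Each narrowing step finds $v$ in $O(|Y_0|)$ time, because both ends of the live part of a list move monotonically with $c$. These operations take $O(T(|Y_0|+T^2))$ time, which is $O(n+W)$ by~\eqref{eq:Y}. Since $T<P_{h+1}\le2^{1+2^h/2}$, the probes inside $\Base$ take $O(n)$ time by~\eqref{eq:probe}. With~\eqref{eq:upper}, the whole pass takes $O(n+W)$ time.

\emph{Faster sweeps.}
All later targets $v$ lie in $(\lo_1,\hi_1]$. For $c,c'\in Y_0$, the truth of $f(c,c')\ge v$ is the same for all these targets. So the step of a sweep over $Y_0$ is a fixed map $\sigma:Y_0\to Y_0$.

Call a cut $c$ \emph{plain} if $c,c+1\in Y_0$. A cut below $n$ that is not plain lies in $[l,u)$ for a block $[l,u]$ of depth less than $(\log n)/20$, by (T1). Hence a sweep visits only $O(n^{1/20})$ cuts that are not plain.

Over any superset of $Y_0$, the step from $c\in Y_0$ lands at or after $\sigma(c)$, and before the next cut of $Y_0$ if there is one. If $\sigma(c)$ is plain, the step therefore lands at $\sigma(c)$. Otherwise it lands at a cut that is not plain.

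For each $c\in Y_0$, store the endpoint and the length of the longest run of $\sigma$-steps from $c$ that advance and land on plain cuts. Binary searches and one pass from right to left compute this table in $O(|Y_0|\log n)=O(n+W)$ time. Keep $Y_0$ and $E=Y\setminus Y_0$ in sorted arrays, with a pointer from each cut to the leaf that starts there.

A sweep now alternates between two actions. It skips the stored run, if its current cut is in $Y_0$. It then takes one explicit step, by binary search in the two arrays and a probe if one is needed. Every explicit step but the last starts or ends at a cut that is not plain. So the sweep takes $O(n^{1/20}\log n)$ time apart from probes. It still counts all its steps, and it skips no cut at which a long leaf starts.

\emph{Second pass.}
Take $h=\lceil\log\log n\rceil$ and all $m_j=1$. By (T1), $Z_h=Y$. The routine $\Base$ narrows its bracket until no value $f(c,c')$ with $c,c'\in Y$ is live, and then returns $(\lo,\lo+1)$. This is an $h$-bracket: $V(Y)$ is one of these values and is less than $\hi$, so it is at most $\lo$. Hence $\Search_0(\lo_1,\hi_1)$ returns a $0$-bracket of the form $(\lo,\lo+1)$, and $\lo=V_k$.

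As $2^h<2\log n$, the first inequality of~\eqref{eq:calls} gives, for all $j\le h$,
\[K_j\le\prod_{i<h}2^{i+2}\mu_i\le2^{O(h^2)}\,2^{2^h/10}\le n^{1/5+o(1)}.\]
For $j<h$ we have $\mu_j\le n^{1/10}$. Counting the splits of both passes gives $|E|\le n^{3/10+o(1)}$.

After the first pass, a live candidate must have an argument in $E$. So the live candidates lie in $3|E|$ monotone lists: for each $c\in E$, the list $f(c,\cdot)$ on $Y_0$, the list $f(c,\cdot)$ on $E$, and the list $f(\cdot,c)$ on $Y_0$. Binary search finds their live parts. Each call to $\Base$ makes $O(\log n)$ narrowing steps and no probes, so it takes at most $n^{3/10+o(1)}$ time.

All calls to $\Base$ and all sweeps thus take at most $n^{1/2+o(1)}$ time apart from probes. Maintaining the array $E$ takes $O(|E|^2)\le n^{3/5+o(1)}$ time. With~\eqref{eq:upper}, the second pass takes $O(n)$ time.
\end{proof}

\section{Optimality of the Running Time}\label{sec:lower}

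Fix a book with unit quantities. To \emph{shuffle} it, permute the ask prices among the asks uniformly at random. This does not change $s$, $d$, $V_k$ or $H$. We allow an algorithm to know the original book and to use randomness. It learns about the permutation by asking arbitrary yes/no questions, of which price comparisons are a special case.

\begin{theorem}\label{thm:lower}
Fix $k$ and any book with unit quantities. Suppose that an algorithm asks at most $q$ questions and, with probability at least $1/2$, outputs a matching of the shuffled book with volume at least $V_k$. Then $q\ge nH/2-5n$. The output need not be fair or $k$-price.
\end{theorem}

\begin{proof}
Let $v=V_k$. If $v=0$ then $H=0$, so assume $v\ge1$. Let $g_0<\dots<g_{r+1}=n$ be the full sweep with target $v$. Put $x_i=s(g_i)$ for $i<r$ and $x_r=x_{r+1}=v$, and let $y_i=x_i-x_{i-1}$. The sweep does not stall, and $s(g_i)<v$ for $i<r$. So $y_1,\dots,y_r$ are positive and sum to $v$. We compare both $nH$ and $q$ with
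\[\Lambda=\sum_{i=1}^r y_i\log(v/y_i).\]

By Lemma~\ref{lem:sweep}(d), $d(g_i)=v-x_{i-1}$ for $1\le i\le r$. Hence the band starting at $g_i$ holds exactly $y_i$ bids. The band ending at $g_i$ holds exactly $y_i$ of the first $v$ asks. The other bids lie in the first band, and the other asks lie in the last two. So the bands can be divided into two groups of each size $y_i$ and at most three further groups. Subdivision does not decrease entropy, and $z\log(n/z)\le n$ for $0<z\le n$. Therefore
\begin{equation}\label{eq:entropy}
nH\le2\sum_{i=1}^r y_i\log(n/y_i)+3n\le2\Lambda+5n.
\end{equation}

Let $b_1,\dots,b_v$ be the $v$ most competitive bids, from left to right. Let $R_j$ count the asks priced no higher than $b_j$. By Lemma~\ref{lem:sweep}(d), $\omega_{g_i+1}=b_{x_{i-1}+1}$ and $R_{x_{i-1}+1}=s(g_i)$. It follows that $\min\{R_j,v\}\le x_{i+1}$ whenever $j\le x_i$.

Fix any $v$ disjoint bid--ask pairs, ordered from left to right by their bids. The $j$-th bid is priced no higher than $b_j$. Reveal the shuffled prices of the asks in this order. If the first $j-1$ pairs can trade, their asks have used $j-1$ of the $R_j$ lowest ask prices. So for $x_{i-1}<j\le x_i$, the conditional probability that pair $j$ can trade is at most
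\begin{equation}\label{eq:prob}
\frac{R_j-j+1}{|A|-j+1}\le\frac{\min\{R_j,v\}-j+1}{v-j+1}\le\frac{y_i+y_{i+1}}{v-j+1}.
\end{equation}
Hence a fixed output of volume at least $v$ is a matching with probability at most
\[\rho=\frac1{v!}\prod_{i=1}^r(y_i+y_{i+1})^{y_i}.\]
Since $v!\ge(v/e)^v$ and $(1+y_{i+1}/y_i)^{y_i}\le e^{y_{i+1}}$, we have $\log(1/\rho)\ge\Lambda-2v\log e$.

For each setting of its random bits, the algorithm has at most $2^q$ possible outputs. Thus $2^q\rho\ge1/2$. Using $2v\le n$ and~\eqref{eq:entropy}, we obtain
\[q\ge\Lambda-n\log e-1\ge nH/2-5n.\qedhere\]
\end{proof}

Counting the $n$ steps that read the input, every such algorithm takes $\Omega(n(1+H))$ time on the shuffled book. The staircase shows that the worst-case dependence on $k$ is also optimal.

\begin{corollary}
For $9\le k\le N$, on the staircase with $n=2N$ orders, every algorithm as in Theorem~\ref{thm:lower} has $q\ge(n/4)\log(k/9)-1$.
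\end{corollary}

\begin{proof}
By Theorem~\ref{thm:ratio}, $v=\lceil kN/(k+1)\rceil\ge n/4$. Also $R_j-j+1=N-v+1\le3N/(k+1)\le3v/k$. By the middle expression in~\eqref{eq:prob}, a fixed output is a matching with probability at most $(3v/k)^v/v!\le(9/k)^v$. Conclude as before.
\end{proof}

\section{Uniqueness Theorem}\label{sec:unique}

Theorem~22 of~\cite{NSS} states that two fair matchings of equal volume trade the same quantity of every order. Together with our results, it extends the checking method of that paper to every $k$.

\begin{theorem}
For a $k$-price matching $M$, the following are equivalent.
\begin{enumerate}
\item[(a)] $M$ is fair and optimal $k$-price.
\item[(b)] Every order trades the same quantity in $M$ as in $\KM(B,A,k)$.
\item[(c)] $M$ is fair, and $Q(M)=U(t_1,\dots,t_k)$ for some integers $t_1,\dots,t_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and the result just quoted show that (a) implies (b). The converse holds because the traded quantities determine both fairness and volume. Theorem~\ref{thm:minmax} shows that (a) and (c) are equivalent.
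\end{proof}

By (c), an exchange can certify optimality by publishing $k$ thresholds. A regulator checks them by adding up demand and supply, without running a matching algorithm.

\section{Related Works and Future Direction}\label{sec:related}

The closest works are the verified mechanisms of~\cite{NSS,GRSS} and the complexity bounds of Garg and Sarswat~\cite{GS}. They treat one price and unrestricted prices. The reduction from element distinctness in the preprint of~\cite{GS} gives a worst-case bound that holds even for computing the volume. Our lower bound concerns producing a matching, and it holds for each unit-quantity book separately.

Niu and Parsons~\cite{NP} express the two extreme volumes through demand and supply, and remark that dropping uniformity can double the volume. They also interpolate between the extremes by prescribing a volume, without controlling the number of prices. The pairing of units in Lemma~\ref{lem:chain} is their orderly matching.

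Several of our tools come from elsewhere. Optimality for each input in random order, and its measurement by a least entropy, follow Afshani, Barbay and Chan~\cite{ABC}. Maximizing the value of a chain is a bottleneck partition problem, closely related to path partitioning~\cite{FZ} and to choosing splitters for intervals~\cite{LLTC}. The sweep is the usual greedy test for such problems. Charging each failure to a fixed optimal solution adapts an argument of Clarkson~\cite{Clarkson}. Checking a computation at several scales and rewinding it after an error is an idea from interactive coding~\cite{Schulman}.

Three questions remain. First, $\KM$ has large constants, and a simpler mechanism with the same bound would be easier to deploy and to verify in Coq. Second, Theorem~\ref{thm:lower} assumes unit quantities. With general quantities, an algorithm tailored to one book may recognize the orders by their sizes, so a bound for each book would need a different model. Third, we take limit prices as given, and we do not know how a cap on the number of prices affects the incentives of traders.

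\end{document}
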